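# An Exponential Separation Between Cardinality Branching and Branch-and-Price on Random Generalized Assignment Problems with Setup Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Murthy and Ransbotham disaggregate the Generalized Assignment Problem (GAP) by introducing a binary variable for each possible number of jobs on each agent. Even with all single-agent inequalities, the resulting bound never exceeds that of branch-and-price. We ask whether the formulation nevertheless has a provable advantage on random instances.

We take $n$ jobs and a fixed number $m\ge2$ of agents. Costs are $c_{ij}$ and requirements are $R+u_{ij}$, where all $c_{ij},u_{ij}$ are independent and uniform on $[0,1]$. Each capacity is $(R+\beta)n/m$, with $1/(m+1)<\beta<1/2$ fixed. For a sufficiently small $\varepsilon>0$, the following hold with high probability. If $0\le R\le\varepsilon n$, best-bound branch-and-bound on the disaggregated formulation, with priority given to the cardinality variables, needs polynomially many nodes. If also $R/\sqrt n\to\infty$ and $m$ does not divide $n$, branch-and-price with branching on assignment variables needs $2^{\Omega(R)}$ nodes. If moreover $R=o(n)$, we determine the integrality gap of the traditional formulation asymptotically. Adding the inequalities of the uncapacitated disaggregated polytope closes all but a vanishing fraction of this gap, whereas all single-agent inequalities together leave a constant fraction open.

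**Keywords:** Integer Programming, Generalized Assignment, Branch-and-Price, Probabilistic Analysis.

## 1. Introduction

In the Generalized Assignment Problem, each job in $N=\{1,\dots,n\}$ must be given to one agent in $M=\{1,\dots,m\}$. Giving job $j$ to agent $i$ costs $c_{ij}$ and uses $a_{ij}$ units of the agent's capacity $b_i$. The traditional formulation is

$$\textbf{(Ps)}\qquad \text{Minimize } c(x)=\sum_{i,j}c_{ij}x_{ij}$$

$$\sum_j a_{ij}x_{ij}\le b_i\qquad\forall i\in M,\tag{1}$$

$$\sum_i x_{ij}=1\qquad\forall j\in N,\tag{2}$$

$$x_{ij}\in\{0,1\}.\tag{3}$$

Murthy and Ransbotham (2017, 2019) proposed a larger formulation, **(Pd)**, in which a variable $y_{ik}$ indicates that agent $i$ receives exactly $k$ jobs. They showed that its linear programming (LP) bound improves on that of **(Ps)**. However, branch-and-price already works with the convex hull of every knapsack constraint, and its bound is at least as good. Does **(Pd)** offer anything on random instances that branch-and-price does not?

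We answer this for a fixed number of agents with equal, binding capacities, when every requirement is a common setup time $R\le\varepsilon n$ plus a uniform random term (Definition 1). There are three results, each holding with high probability.

First, once the cardinalities are integral, the remaining gap is $O(\log^2n/n)$, whatever the value of $R$. Best-bound search that branches on $y$ first therefore has a tree of polynomial size (Theorem 7).

Second, suppose that $\sqrt n\ll R\ll n$ and that $m$ does not divide $n$. Then the integrality gap of **(Ps)** is asymptotic to an explicit multiple of $R^2/n$. Almost all of it is closed by adding to **(Pd)** the inequalities that hold in the absence of capacities (Theorem 9).

Third, suppose that $\sqrt n\ll R\le\varepsilon n$ and that $m$ does not divide $n$. Then branch-and-price leaves a constant fraction of the gap open. If each of its disjunctions involves at most $\ell$ jobs, it needs $2^{\Omega(R/\ell)}$ nodes (Theorem 11). For ordinary variable branching and $R=\varepsilon n$, this is exponential in $n$.

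Section 2 reviews earlier work. Section 3 describes the relaxations and the random model. Section 4 analyzes branching on cardinalities. Section 5 compares the root bounds and proves the lower bound for branch-and-price. Section 6 gives limitations and open questions.

## 2. Literature Review

Savelsbergh (1997) introduced branch-and-price for the GAP. Avella et al. (2010) obtain the same bound by exact separation over the knapsack polytopes. Murthy and Ransbotham (2017, 2019) study single-agent and multi-agent inequalities for **(Pd)**. Their Cardinality Matching inequalities come from the problem without capacities, and Murthy (2022) continues that study for facility location. These three papers concern polyhedra, while our question concerns tree sizes and typical gaps.

Lueker (1982) proved that a random knapsack problem has expected integrality gap $O(\log^2n/n)$. Dyer and Frieze (1992) gave a probabilistic analysis of the GAP with uniform coefficients, which corresponds to $R=0$, and solved it by partial enumeration. Dey et al. (2023) proved that branch-and-bound has polynomial trees on random packing problems with a fixed number of rows. Borst, Dadush, Huiberts and Tiwari (2023) and Borst, Dadush and Mikulincer (2023) treat further distributions.

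Section 4 follows the plan of these papers: repair an LP solution using variables of small reduced cost, and then count the solutions of small reduced cost. Proposition 4 is a multidimensional version of an argument of Lueker (1998). The counting in Proposition 6 and Theorem 7 adapts that of Dey et al. and of Borst, Dadush, Huiberts and Tiwari. What is added here is a bound that is uniform in $R$. Theorem 11 shows that no such bound holds for **(Ps)**.

Exponential lower bounds for a single knapsack go back to Jeroslow (1974) and Chvátal (1980). Hunsaker and Tovey (2005) allow simple lifted cover inequalities. Cardinality constraints are known to help on hard knapsack problems (Martello and Toth 1997). Krishnamoorthy and Pataki (2009) construct knapsacks, with weights close to a multiple of a short integer vector, that are hard for variable branching and easy for branching on that vector. This is the closest precedent for our separation. These lower bounds do not apply to branch-and-price, whose root bound is exact for a single knapsack. We know of no earlier exponential lower bound for branch-and-price on a random GAP with a fixed number of agents.

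## 3. The Disaggregated Formulation and the Random Model

Let $z_{ijk}$ indicate that job $j$ is one of exactly $k$ jobs given to agent $i$. With $k$ ranging over $1,\dots,n$, the disaggregated formulation is

$$\textbf{(Pd)}\qquad\text{Minimize }\sum_{i,j,k}c_{ij}z_{ijk}$$

$$\sum_j a_{ij}z_{ijk}\le b_iy_{ik}\qquad\forall i,k,\tag{4}$$

$$\sum_{i,k}z_{ijk}=1\qquad\forall j,\tag{5}$$

$$\sum_j z_{ijk}=ky_{ik}\qquad\forall i,k,\tag{6}$$

$$\sum_k y_{ik}\le1\qquad\forall i,\tag{7}$$

$$z_{ijk}\le y_{ik}\qquad\forall i,j,k,\tag{8}$$

$$z_{ijk},\,y_{ik}\in\{0,1\}.\tag{9}$$

The two formulations are linked by $x_{ij}=\sum_kz_{ijk}$.

### 3.1 Comparing the Relaxations

Let $LP(s)$ and $LP(d)$ be the LP relaxations of **(Ps)** and **(Pd)**. Let $HU(d)$ be the uncapacitated polytope, that is, the convex hull of the solutions of (5)–(9). We will not need a linear description of it.

Write $x_i$ and $a_i$ for the rows belonging to agent $i$, and put

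$$KP_i=\operatorname{conv}\{p\in\{0,1\}^n: a_i\cdot p\le b_i\},\qquad DW=\{x:\ x\text{ satisfies (2)},\ x_i\in KP_i\ \ \forall i\}.$$

Thus $DW$ is the Dantzig–Wolfe relaxation used in branch-and-price. If $\upsilon(\cdot)$ denotes minimum cost and $OPT$ the integer optimum, then

$$\upsilon(LP(s))\le\upsilon(LP(d))\le\upsilon(DW)\le OPT.$$

For the middle inequality, write each $x_i\in KP_i$ as a convex combination of feasible sets and group these sets by size. The resulting point of $LP(d)$ satisfies every inequality that is valid for one agent's constraints (4) and (6)–(9). Hence adding such inequalities, including the cardinality-constrained cover and configuration inequalities, cannot raise the bound above $\upsilon(DW)$.

The following partial converse uses a standard rounding idea (compare Shmoys and Tardos 1993).

**Proposition 1.** Suppose the requirements of agent $i$ lie in an interval of length 1. If $p\in[0,1]^n$ has an integer coordinate sum and $a_i\cdot p\le b_i-1$, then $p\in KP_i$.

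**Proof:** Let the sum be $k$. Sort the jobs by increasing requirement, and partition $[0,k)$ into consecutive half-open intervals of lengths $p_j$. For $t\in[0,1)$, let $S(t)$ consist of the $k$ jobs whose intervals contain $t,t+1,\dots,t+k-1$. The incidence vector of $S(t)$ has average $p$.

For two values of $t$ the selected points interlace, so the total requirements of the two sets differ by at most 1. Every $S(t)$ therefore has total requirement at most $a_i\cdot p+1\le b_i$. □

### 3.2 Random Instances and Reduced Costs

**Definition 1.** Fix $m\ge2$ and $\beta\in(1/(m+1),1/2)$, and let $R=R(n)\ge0$. A *random instance* has all $c_{ij}$ and $u_{ij}$ independent and uniform on $[0,1]$, with
$$a_{ij}=R+u_{ij},\qquad b_i=b=(R+\beta)n/m.$$

The range of $\beta$ makes the capacities binding without being too small for the jobs. Unless stated otherwise, constants depend only on $m$ and $\beta$. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$.

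A *fractional assignment* is an $x\ge0$ satisfying (2), and an *assignment* is a binary one. Define the *cardinality* $k_i(x)=\sum_jx_{ij}$ and the *workload* $w_i(x)=\sum_ju_{ij}x_{ij}$. Constraint (1) then reads $Rk_i(x)+w_i(x)\le b$.

For multipliers $\pi=(\lambda_1,\dots,\lambda_m,\nu_1,\dots,\nu_m)$, define *scores* and *reduced costs* by

$$S^\pi_{ij}=c_{ij}+\lambda_iu_{ij}+\nu_i,\qquad r^\pi_{ij}=S^\pi_{ij}-\min_{l}S^\pi_{lj},\qquad r^\pi(x)=\sum_{i,j}r^\pi_{ij}x_{ij}.$$

Job $j$ has *type* $(i,i')$ and *gap* $g$ if agent $i$ has the smallest score, agent $i'$ has the second smallest, and $r^\pi_{i'j}=g$. For such a job we write $u=u_{ij}$ and $u'=u_{i'j}$.

Choose $\lambda>0$ so that the expected value of $u_{ij}$, at the agent minimizing $c_{ij}+\lambda u_{ij}$, equals $\beta$. This is possible because that expectation is continuous in $\lambda$, equals $1/2$ at $\lambda=0$, and tends to $1/(m+1)$ as $\lambda\to\infty$.

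Unless other multipliers are named, we use $\pi^0=(\lambda,\dots,\lambda,0,\dots,0)$ and omit the superscript. Let $x^0$ give every job to its agent of smallest score. By symmetry, $k_i(x^0)$ and $w_i(x^0)$ have means $n/m$ and $\beta n/m$. Their variances are at most $n$.

Put $L=\sum_j\min_iS_{ij}-\lambda\beta n$. Every fractional assignment satisfies

$$c(x)=L+r(x)+\lambda\Big(\beta n-\sum_iw_i(x)\Big).\tag{10}$$

Summing (1) over $i$ shows that the last term is nonnegative on $LP(s)$.

Let $\delta=\min\{\lambda/2,1/16\}$ and $h=\min\{1/4,1/(32\lambda)\}$. Let $B$ be the box of multipliers within $\delta$ of $\pi^0$ in each coordinate.

**Proposition 2.** Fix $\pi\in B$ and $i\ne i'$. The law of $(g,u,u')$, restricted to the event that a job has type $(i,i')$, has density at most 1. This density is at least $8^{-m}$ on $[0,1/8]\times[0,h]^2$.

**Proof:** The upper bound holds because $c_{i'j}$ has density at most 1. For the lower bound, $\lambda_iu+\nu_i$ and $\lambda_{i'}u'+\nu_{i'}$ both lie in $[-1/16,1/8]$. If $c_{ij}\in[1/4,1/2]$, the value of $c_{i'j}$ that produces gap $g$ lies in $[0,1]$, and both scores are at most $3/4$. Every other agent whose cost is at least $7/8$ has a larger score. The density is thus at least $\frac14\,8^{-(m-2)}$. □

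### 3.3 Adjusting Cardinalities and Workloads

**Definition 2.** Let $0<\rho\le1/24$. For $i\ne i'$ and $I,I'\in\{[0,h/4],[3h/4,h]\}$, the *$\rho$-class* $(i,i',I,I')$ consists of the jobs of type $(i,i')$ with $g\in[2\rho,3\rho]$, $u\in I$ and $u'\in I'$.

By Proposition 2 and Chebyshev's inequality, there is a constant $\gamma_1>0$ such that

$$\text{if }\rho n\to\infty,\text{ then whp every }\rho\text{-class has at least }\gamma_1\rho n\text{ jobs.}\tag{11}$$

**Proposition 3.**

a) For affine functions $\phi_i(u)=\mu_iu+\nu_i$, let $\|\phi\|$ be the largest of the numbers $|\mu_i|$ and $\nu_i-\nu_{i'}$. There is a class $(i,i',I,I')$ such that $\phi_i(u)-\phi_{i'}(u')\ge h\|\phi\|/8$ on $I\times I'$.

b) Let $x$ be a fractional assignment. Select $q$ jobs from each $\rho$-class, all assigned in $x$ as they are in $x^0$. Prescribe changes $\Delta k_i,\Delta w_i$ of absolute value at most $hq/(16m)$, with $\sum_i\Delta k_i=0$. These changes can be made by moving fractions of the selected jobs to their second-best agents. This increases $r(x)$ by at most $12m^2\rho q$.

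**Proof:** a) If $\|\phi\|=\nu_i-\nu_{i'}$, the difference is at least $(1-2h)\|\phi\|$ on all of $[0,h]^2$.

Otherwise $\|\phi\|=|\mu_i|$ for some $i$. Take any $i'\ne i$ and $I'=[0,h/4]$. Of the two intervals, let $I^+$ be the one on which $\phi_i$ is larger and $I^-$ the other. Then

$$\Big(\min_{I^+}\phi_i-\max_{I'}\phi_{i'}\Big)+\Big(\min_{I'}\phi_{i'}-\max_{I^-}\phi_i\Big)\ge\frac h2\|\phi\|-\frac h4\|\phi\|.$$

Hence one of the classes $(i,i',I^+,I')$ and $(i',i,I',I^-)$ works.

b) The attainable changes form a compact convex set. Consider any linear function $\sum_i(\mu_i\Delta w_i+\nu_i\Delta k_i)$. Moving one job changes it by $\phi_{i'}(u')-\phi_i(u)$. By a), its minimum over the attainable set is at most $-qh\|\phi\|/8$. Since $\sum_i\Delta k_i=0$, its value at the prescribed change is at least $-2m\|\phi\|\cdot hq/(16m)$, which is the same number.

Thus no hyperplane strictly separates the prescribed change from the attainable set. Finally, at most $4m^2q$ jobs move, each at a reduced cost of at most $3\rho$. □

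## 4. Branching on Cardinalities

Let $k=(k_1,\dots,k_m)$ be a nonnegative integer vector with sum $n$, and put $W_i=b-Rk_i$. Fixing $y$ accordingly turns $LP(d)$ into

$$P(k)=\{x\ge0:\ x\text{ satisfies (2)},\ k_i(x)=k_i,\ w_i(x)\le W_i\ \ \forall i\}.$$

The setup time now appears only on the right-hand side. Write $\upsilon(k)=\upsilon(P(k))$, which is $+\infty$ if $P(k)$ is empty. A vertex of $P(k)$ has at most $n+2m$ positive coordinates.

Put $L_k(\pi)=\sum_j\min_iS^\pi_{ij}-\sum_i(\lambda_iW_i+\nu_ik_i)$. For $x\in P(k)$,

$$c(x)=L_k(\pi)+r^\pi(x)+\sum_i\lambda_i\big(W_i-w_i(x)\big).\tag{12}$$

If $P(k)$ is nonempty, LP duality gives *optimal multipliers*, with all $\lambda_i\ge0$ and $L_k(\pi)=\upsilon(k)$. Adding a constant to every $\nu_i$ changes nothing, so we take $\nu_1=0$.

### 4.1 The Gap When Cardinalities Are Integral

**Proposition 4.** Let $Q=[-D,D]^m$ and $0<e\le D$. Let $X_1,\dots,X_{n_0}$ be independent random vectors with $\Pr(X_t\in A)\ge\gamma\operatorname{vol}(A)/\operatorname{vol}(Q)$ for every measurable $A\subseteq2Q$. Except with probability at most $(2D/e)^{2m}(1-\gamma/2)^{n_0}$, every point of $Q$ is within $2e$, in the maximum norm, of a subset sum of the $X_t$.

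**Proof:** Put $V_0=[-e,e]^m$ and $V_{t+1}=V_t\cup((V_t+X_{t+1})\cap Q)$. Each point of $V_t$ is within $e$ of a subset sum. Let $p_t=\operatorname{vol}(V_t)/\operatorname{vol}(Q)$.

Given $V_t$, each point of $Q\setminus V_t$ enters $V_{t+1}$ with probability at least $\gamma p_t$. So the conditional mean of $p_{t+1}-p_t$ is at least $\gamma p_t(1-p_t)$. Since $p_{t+1}\le2p_t$,

$$\frac1{p_{t+1}}\le\frac1{p_t}-\frac{p_{t+1}-p_t}{2p_t^2}.$$

The mean of $1/p_t-1$ therefore shrinks by a factor of $1-\gamma/2$ or better at each step. Consequently $E(1-p_{n_0})\le(D/e)^m(1-\gamma/2)^{n_0}$.

If some point of $Q$ is farther than $2e$ from all subset sums, then $1-p_{n_0}\ge(e/2D)^m$. Markov's inequality completes the proof. □

**Proposition 5.** There are constants $\varepsilon,C>0$ with the following property. If $0\le R\le\varepsilon n$ and $\Gamma=C\log^2n/n$, then whp:

a) the instance is feasible and $OPT\le\min_k\upsilon(k)+\Gamma$;

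b) for every $k$ with $\upsilon(k)\le OPT$, the optimal multipliers lie in $B$.

**Proof:** Put $\rho=h\delta/24$ and $\gamma_2=\gamma_1\rho^2$, and assume the event in (11).

*Step I: if $\upsilon(k)\le L+\gamma_2n$, the optimal multipliers lie in $B$.* Let $x$ and $\pi$ be optimal. By (10), $r(x)\le\gamma_2n$. Each $\rho$-class must then contain a job of which $x$ gives a positive part to its agent in $x^0$. Otherwise that class alone would contribute at least $2\gamma_2n$ to $r(x)$.

Set $\phi_i(u)=(\lambda_i-\lambda)u+\nu_i$. Since $r^\pi(x)=0$, such a job satisfies $\phi_i(u)-\phi_{i'}(u')\le g\le3\rho$. Proposition 3a gives $\|\phi\|\le24\rho/h=\delta$.

*Step II: some $k$ has $\upsilon(k)\le L+\gamma_2n/2$.* Choose $k$ with $|k_i-n/m|<1$ for all $i$. Whp the cardinalities and workloads of $x^0$ are within $2\varepsilon n$ of $k_i$ and $W_i$. For small $\varepsilon$, Proposition 3b makes them exactly equal, at reduced cost $O(\varepsilon n)$. Now apply (10).

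*Step III: jobs for rounding.* Choose a grid $B'\subset B$ of $O(n^{6m})$ points that approximates every point of $B$ within $n^{-3}$ in each coordinate. Let $g_n=C_1\log n/n$, where $C_1$ is chosen below.

Fix $\pi'\in B'$. The *pool* $(i,i')$ consists of the jobs that, with respect to $\pi'$, have type $(i,i')$ and gap in $[g_n,2g_n]$. By Proposition 2, a job belongs to it with probability between $8^{-m}h^2g_n$ and $g_n$. Conditional on all pool memberships, the pairs $(u,u')$ of the pool jobs are independent, each with density at least $8^{-m}$ on $[0,h]^2$.

Put $D=4m+1$ and $T=\lceil(2D+1)/h\rceil$. A *bundle* consists of $T$ jobs from each pool. Moving all its jobs from their best to their second-best agents preserves the cardinalities and changes the workloads by a vector $X$.

Suppose for a moment that the $u,u'$ in a bundle were independent and uniform on $[0,h]$. The coordinates of $X$ would be independent sums of $(m-1)T$ differences of uniform variables. Their density would be continuous and positive on $[-2D,2D]$. The actual law dominates a constant multiple of this law. Hence $X$ satisfies the hypothesis of Proposition 4, with a constant $\gamma>0$ that does not depend on $C_1$.

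Take $e=1/n$ and $n_0=O(\log n)$ so that the failure probability in Proposition 4 is at most $n^{-6m-1}$. Then choose $C_1$ so that, by Chernoff's bound, every pool has at least $Tn_0+2m$ jobs, with the same bound on failure. Form $n_0$ disjoint bundles in order of job index, leaving $2m$ spare jobs in each pool. Whp the conclusion of Proposition 4 holds for all $\pi'\in B'$ simultaneously.

*Step IV: rounding.* Let $k$ minimize $\upsilon(k)$, with optimal vertex $x$ and optimal multipliers $\pi$. By Steps I and II, $\pi\in B$. All $\lambda_i$ are therefore positive, and $w_i(x)=W_i$.

Let $\pi'$ be a nearest grid point. The reduced costs for $\pi$ and $\pi'$ differ by at most $4n^{-3}$. Thus $x$ gives every pool job wholly to its best agent, and moving such a job adds at most $3g_n$ to $r^\pi$.

At most $2m$ jobs are split in $x$. Give each of them to one of the agents sharing it, which keeps $r^\pi=0$. Restore the cardinalities by moving at most $2m$ spare jobs. Each workload is now within $4m$ of $W_i$. Finally, move a subset of the bundles so that each workload lies in $[W_i-4/n,W_i]$.

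The resulting assignment is feasible. By (12), its cost exceeds $\upsilon(k)$ by $O(g_n\log n+1/n)$. This proves a). It also gives $OPT\le L+\gamma_2n$ for large $n$, so b) follows from Step I. □

### 4.2 Size of the Search Tree

**Proposition 6.** For fixed $\pi$ and $g>0$, the expected number of assignments with $r^\pi(x)\le g$ is at most $\exp(2m\sqrt{ng})$.

**Proof:** For $t>0$, the number is at most $\exp(tg)\prod_j\sum_i\exp(-tr^\pi_{ij})$. The difference of two scores of a job has density at most 1, so each sum has mean at most $1+m^2/t$. By independence, the expected number is at most $\exp(tg+m^2n/t)$. Take $t=m\sqrt{n/g}$. □

**Definition 3.** *Cardinality-first search* is branch-and-bound on **(Pd)**, without cuts, in which each LP is solved to an optimal vertex and an open node of smallest bound is selected. It branches on any fractional $y$ variable if there is one, and otherwise on any fractional $z$ variable.

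**Theorem 7.** There are constants $\varepsilon,C'>0$ such that, for random instances with $0\le R\le\varepsilon n$, whp every cardinality-first search finds an optimal assignment and proves its optimality within $n^{C'}$ nodes.

**Proof:** Best-bound search never branches at a node whose bound exceeds $OPT$. Call a branched node a $y$-node or a $z$-node, according to the variable used.

At a $z$-node, $y$ is integral. The LP solution is therefore a vertex $x$ of some $P(k)$, with $c(x)\le OPT$. The pair $(k,\operatorname{supp}x)$ determines which variables of **(Pd)** are zero, one or fractional.

Different $z$-nodes have different pairs. If one node is an ancestor of the other, its branching variable is fractional at the first and integral at the second. Otherwise the two solutions take opposite values on the branching variable of their last common ancestor.

By Proposition 5 and (12), the optimal multipliers $\pi$ of $P(k)$ lie in $B$, and $r^\pi(x)\le\Gamma$. Give each job to an agent of least reduced cost among those sharing it. This produces an assignment $\hat x$ with $r^{\pi'}(\hat x)\le2\Gamma$ for some $\pi'\in B'$. By Proposition 6 and Markov's inequality, whp the number of such assignments is at most

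$$n\,|B'|\exp\big(2m\sqrt{2n\Gamma}\big)=n^{O(1)}.$$

The support of $x$ consists of that of $\hat x$ and at most $2m$ further entries. There are at most $(n+1)^m$ choices of $k$. Hence the number $Z$ of $z$-nodes is $n^{O(1)}$.

On any path there are at most $mn$ branchings on $y$. By (7), at most $m$ of them set a variable to one. A connected set of $y$-nodes thus has at most $(mn+1)^m$ members. Each maximal such set starts at the root or at a child of a $z$-node. There are therefore at most $(2Z+1)(mn+1)^m$ $y$-nodes. □

## 5. Root Bounds and Branch-and-Price

Throughout this section, $m$ does not divide $n$ and $R/\sqrt n\to\infty$. Let $f$ be the fractional part of $n/m$, so that $1/m\le f\le1-1/m$.

The relaxation $LP(s)$ can give every agent $n/m$ jobs. In an assignment, some agents must take more, and they must offset the extra setup time by choosing lighter jobs. We first compute the cost of doing so.

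### 5.1 Construction of Shifted Assignments

Let $\Phi(t)=\Pr(c_{ij}+\lambda u_{ij}>t)$. For $\pi^0$, the density in Proposition 2 is

$$\kappa_g(u,u')=\int\mathbf 1[0\le t-g-\lambda u\le1]\;\mathbf 1[0\le t-\lambda u'\le1]\;\Phi(t)^{m-2}\,dt.$$

Write $\kappa=\kappa_0$, so that $|\kappa_g-\kappa|\le2g$. The kernel $\kappa$ is continuous, symmetric, positive on the diagonal and positive semidefinite. With integrals taken over $[0,1]^2$, define

$$\bar u=\frac{\int\kappa u}{\int\kappa},\qquad v=u-\bar u,\qquad v'=u'-\bar u,\qquad\sigma^2=\int\kappa v^2>0,\qquad\tau=\int\kappa vv'\ge0.$$

Put $v_{ij}=u_{ij}-\bar u$ and

$$H=(m-1)\sigma^2+\tau,\qquad\theta=\frac R{Hn},\qquad G=\frac{mf(1-f)}{2H}\cdot\frac{R^2}n.\tag{13}$$

Note that $G=\frac12mf(1-f)\theta R\ge\theta R/4$ and that $G\to\infty$.

For $\alpha\in\{1-f,-f\}^m$, let $x^\alpha$ give each job $j$ to the agent minimizing $r_{ij}+\theta\alpha_iv_{ij}$. Thus $x^\alpha$ minimizes, over all assignments,

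$$\Psi_\alpha(x)=r(x)+\theta\sum_{i,j}\alpha_iv_{ij}(x_{ij}-x^0_{ij}).$$

Let $\mathcal A$ consist of those $\alpha$ that have exactly $mf$ entries equal to $1-f$. These satisfy $\sum_i\alpha_i=0$ and $|\alpha|^2=mf(1-f)$.

**Proposition 8.** For each $\xi>0$ there is an $\varepsilon>0$ such that, if $R\le\varepsilon n$, then whp:

a) $\Psi_\alpha(x^\alpha)\ge-\theta R|\alpha|^2/2-\xi\theta R$ for every $\alpha\in\{1-f,-f\}^m$;

b) for every $\alpha\in\mathcal A\cup\{0\}$ and every $i$,
$$|k_i(x^\alpha)-n/m|\le\xi R,\qquad|w_i(x^\alpha)-\beta n/m+R\alpha_i|\le\xi R,\qquad r(x^\alpha)\le G+\xi\theta R.$$

**Proof:** Consider one job. In $x^\alpha$ it goes to an agent of reduced cost less than $2\theta$. The probability that three agents have reduced cost at most $2\theta$ is $O(\theta^2)$. Outside that event, a job of type $(i,i')$ moves to $i'$ if

$$g<\theta\Delta_{ii'},\qquad\text{where }\Delta_{ii'}=\alpha_iv-\alpha_{i'}v',\tag{14}$$

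and otherwise stays with $i$.

Integrate over $g$ and replace $\kappa_g$ by $\kappa$. Up to an error $O(\theta^3)$, the job's expected contribution to $r(x^\alpha)$ is

$$\frac{\theta^2}2\sum_{i<i'}\int\kappa\,\Delta_{ii'}^2=\frac{\theta^2}2\Big(H|\alpha|^2-\tau\big(\textstyle\sum_i\alpha_i\big)^2\Big).$$

Up to the same error, its expected contribution to $\Psi_\alpha(x^\alpha)$ is the negative of this quantity.

Next combine the moves into and out of agent $i$. Up to $O(\theta^2)$, the job's expected contributions to the changes in $k_i$ and $w_i$ are

$$-\theta\sum_{i'\ne i}\int\kappa\,\Delta_{ii'}=0\qquad\text{and}\qquad-\theta\sum_{i'\ne i}\int\kappa\,u\,\Delta_{ii'}=-\theta\Big(H\alpha_i-\tau\sum_l\alpha_l\Big).$$

Now sum over the jobs, using $n\theta H=R$ and $\tau\ge0$. For cardinalities and workloads, the accumulated error is $O(\varepsilon R)$ and the standard deviation is $O(\sqrt n)=o(R)$. For $r$ and $\Psi_\alpha$, both estimates carry an extra factor $\theta$. Chebyshev's inequality, applied to finitely many $\alpha$, gives the result. □

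The following observation will be used three times. Jobs in the $\theta$-classes are assigned in every $x^\alpha$ as they are in $x^0$. By (11), whp each class has at least $\gamma_1R/H$ jobs. For small $\xi$, Proposition 3b can therefore change cardinalities and workloads by up to $3\xi R$, while avoiding any given set of at most $\xi R$ jobs. We call this a *repair*. It affects $O(\xi R)$ jobs, uses only agents of reduced cost at most $3\theta$, and adds $O(\xi G)$ to $r$.

### 5.2 Strength of the Uncapacitated Inequalities

**Theorem 9.** For each $\eta>0$ there is an $\varepsilon>0$ with the following property. If $m\nmid n$, $R/\sqrt n\to\infty$ and $R\le\varepsilon n$, then whp

$$L\le\upsilon(LP(s))\le L+\eta G,$$

$$L+(1-\eta)G\le\upsilon\big(LP(d)\cap HU(d)\big)\le OPT\le L+(1+\eta)G.$$

In particular, if also $R=o(n)$, then the gap of $LP(s)$ is $(1+o(1))G$ and that of $LP(d)\cap HU(d)$ is $o(G)$, in probability.

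**Proof:** Apply Proposition 8 with $\xi$ small compared with $\eta$.

The bound $L\le\upsilon(LP(s))$ follows from (10). Repair $x^0$ so that $k_i=n/m$ and $w_i=\beta n/m$. This gives a point of $LP(s)$ of cost $L+O(\xi G)$.

Next take $\alpha\in\mathcal A$, and repair $x^\alpha$ so that $k_i=n/m+\alpha_i$ and $w_i=\beta n/m-R\alpha_i$. These cardinalities are integers, and $w_i=b-Rk_i$. Hence $\upsilon(k)\le L+G+O(\xi G)$. Since $\Gamma=o(G)$, Proposition 5 gives the upper bound on $OPT$.

For the remaining bound, let $x$ be any assignment, whether or not it satisfies (1). Put $t_i=k_i(x)-n/m$. Set $\alpha_i=1-f$ if $t_i>0$, and $\alpha_i=-f$ otherwise. Define

$$\Lambda(x)=c(x)+\sum_i(\lambda+\theta\alpha_i)(a_i\cdot x_i-b).$$

We have

$$a_i\cdot x_i-b=\sum_jv_{ij}(x_{ij}-x^0_{ij})+(R+\bar u)t_i+e_i,$$

where $e_i=(w_i(x^0)-\beta n/m)-\bar u(k_i(x^0)-n/m)$ has absolute value at most $2\xi R$. Using (10), Proposition 8a and $\alpha_it_i\ge0$, we obtain

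$$\Lambda(x)\ge L+\theta R\sum_i\Big(\alpha_it_i-\frac{\alpha_i^2}2\Big)-(2m+1)\xi\theta R.$$

Because $k_i(x)$ is an integer, either $t_i\ge1-f$ or $t_i\le-f$. In both cases

$$\alpha_it_i-\frac{\alpha_i^2}2\ge\frac{f(1-f)}2+\Big(\frac12-f\Big)t_i.$$

Indeed, the two sides differ by $(t_i-1+f)/2$ in the first case and by $(-t_i-f)/2$ in the second. As $\sum_it_i=0$, every assignment satisfies

$$\Lambda(x)\ge L+G-(2m+1)\xi\theta R.\tag{15}$$

A point $(z,y)\in LP(d)\cap HU(d)$ is a convex combination of assignments. The multiplier $\lambda+\theta\alpha_i$ is nonnegative for small $\varepsilon$, and it depends only on the cardinality of agent $i$.

Average the $i$th term of the sum in $\Lambda$ over this combination. The assignments with $k_i(x)=k\ge1$ contribute a nonnegative multiple of $\sum_ja_{ij}z_{ijk}-by_{ik}$, which is at most zero by (4). Those with $k_i(x)=0$ also contribute at most zero. Hence the cost of $(z,y)$ is at least the right-hand side of (15). □

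**Example 1.** Let $m=2$ and $\beta=23/60$, and let $n$ be odd. Direct integration gives $\lambda=1$, $\kappa=1-|u-u'|$ and $H=1/15$. For $\sqrt n\ll R\ll n$, the gap of **(Ps)** is therefore asymptotic to $15R^2/(4n)$.

### 5.3 Limits of the Single-Agent Inequalities

The average of the assignments $x^\alpha$ is close to $DW$ and has reduced cost about $G$. In $DW$, however, each agent may decompose its row into sets without regard to the other agents. We show that this freedom saves a constant fraction of $G$, even after many jobs have been fixed.

Let $A_j=\{i:r_{ij}\le3\theta\}$.

**Proposition 10.** There are constants $\zeta,\xi,\varepsilon>0$ such that, if $R\le\varepsilon n$, the following holds whp. For every set $F$ of at most $\xi R$ jobs, and every choice of agents $i(j)\in A_j$ for $j\in F$, there is an $x\in DW$ with

$$x_{ij}=0\ \ (i\notin A_j),\qquad x_{i(j)j}=1\ \ (j\in F),\qquad c(x)\le L+(1-\zeta/2)G.$$

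**Proof:** Call $d\in\mathbb R^n$ *admissible* for $p\in[0,1]^n$ if both $p+(1-f)d$ and $p-fd$ lie in $[0,1]^n$. This condition is imposed coordinate by coordinate. It is convex in $(p,d)$, and it holds when $d=0$.

*Step I: the average.* Let $\bar x$ be the average of $x^\alpha$ over $\mathcal A$. For an agent $i$, let $p^+$ be the average of the rows $x^\alpha_i$ with $\alpha_i=1-f$, and $p^-$ the average of those with $\alpha_i=-f$. Then $\bar x_i=fp^++(1-f)p^-$. Hence $\bar d=p^+-p^-$ is admissible for $\bar x_i$. By Proposition 8b,

$$\Big|\sum_j\bar d_j\Big|\le2\xi R,\qquad|v_i\cdot\bar d+R|\le4\xi R.\tag{16}$$

*Step II: coordinates that can be changed.* Fix a constant $\omega>0$ such that the square $[\bar u-4m\omega,\bar u+4m\omega]^2$ lies in $[0,1]^2$ and $\kappa$ is positive on it. Choose an agent $i'\ne i$. Consider the jobs of type $(i,i')$ with $g<\omega\theta$ for which every other agent has reduced cost above $2\theta$. Among these, let

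$$J_i^+=\{j:\ v\in[\omega,2\omega],\ v'\in[-4m\omega,-3m\omega]\},$$

$$J_i^-=\{j:\ v\in[-2\omega,-\omega],\ v'\in[3m\omega,4m\omega]\}.$$

A job belongs to each of these sets with probability $\Omega(\theta)-O(\theta^2)$. For small $\varepsilon$, whp each set thus has at least $2\gamma_3R$ jobs, where the constant $\gamma_3\in(0,1]$ does not depend on $\xi$.

Both $(\alpha_i,\alpha_{i'})=(1-f,-f)$ and $(\alpha_i,\alpha_{i'})=(-f,1-f)$ occur in $\mathcal A$. For $j\in J_i^+$, the first gives $\Delta_{ii'}\le-\omega$ and the second gives $\Delta_{ii'}\ge\omega$. By (14), the job stays with $i$ in the first case and leaves in the second.

It follows that $p^+_j\ge2^{-m}$ and $p^-_j\le1-2^{-m}$. We may therefore lower $\bar d_j$ by up to $2^{-m}$ without losing admissibility. Symmetrically, for $j\in J_i^-$ we may raise $\bar d_j$ by up to $2^{-m}$.

*Step III: the point $x$.* Put $\zeta=2^{-m-2}\omega\gamma_3$, and take $\xi$ small compared with $\zeta$. Start from $(1-\zeta)\bar x+\zeta x^0$ and give each $j\in F$ wholly to $i(j)$. Then make a repair that avoids $F$, so that

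$$k_i(x)=n/m,\qquad w_i(x)=\beta n/m-1\qquad\forall i.$$

Let $U$ consist of $F$ and the jobs used in the repair, so that $|U|=O(\xi R)$. The required zeros and ones of $x$ hold by construction. By (10), for large $n$,

$$c(x)\le L+(1-\zeta)G+O(\xi G)+\lambda m\le L+(1-\zeta/2)G.$$

*Step IV: $x_i\in KP_i$.* Select $q=\lceil\gamma_3R\rceil$ jobs from each of $J_i^+\setminus U$ and $J_i^-\setminus U$. For $t\in[0,2^{-m}]$, form $d(t)$ from $\bar d$ as follows:

i) lower the selected coordinates in $J_i^+$ by $t$;

ii) raise the selected coordinates in $J_i^-$ by $2^{-m}-t$;

iii) set the coordinates in $U$ to zero, and multiply the vector by $1-\zeta$.

The vector $d(t)$ is admissible for $x_i$. By (16), $|v_i\cdot d(t)|=O(R)$ and

$$v_i\cdot d(t)\le-(1-\zeta)\big(1+4\zeta-O(\xi)\big)R\le-(R+1).\tag{17}$$

Also $\sum_jd_j(t)=(1-\zeta)(2^{-m}-2t)q+O(\xi R)$. For large $n$, the quantity

$$a_i\cdot d(t)=(R+\bar u)\sum_jd_j(t)+v_i\cdot d(t)$$

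is therefore positive at $t=0$ and negative at $t=2^{-m}$. Choose $t$ at which it vanishes. Then (17) gives $\sum_jd_j(t)\ge1$. Scaling down, we obtain an admissible $d$ with $\sum_jd_j=1$ and $a_i\cdot d=0$.

The points $x_i+(1-f)d$ and $x_i-fd$ have coordinate sums $\lceil n/m\rceil$ and $\lfloor n/m\rfloor$. Both have total requirement $a_i\cdot x_i=b-1$. By Proposition 1 they lie in $KP_i$, and so does their convex combination $x_i$. □

### 5.4 Size of Branch-and-Price Trees

**Definition 4.** An *$\ell$-job tree* is a binary tree in which each internal node branches on a disjunction $\mu\cdot x\le\mu_0$ or $\mu\cdot x\ge\mu_0+1$. Here $\mu$ and $\mu_0$ are integral, and $\mu$ involves the variables of at most $\ell$ jobs. The *bound* of a node is the minimum cost over the points of $DW$ that satisfy the inequalities on its path, or $+\infty$ if there are none.

The case $\ell=1$ includes branching on a variable $x_{ij}$ and splitting the set of agents available to one job. Since the bound uses $DW$, a lower bound for such trees also applies to branch-and-cut with arbitrary single-knapsack cuts.

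**Theorem 11.** There are constants $\gamma,\varepsilon>0$ with the following property. If $m\nmid n$, $R/\sqrt n\to\infty$ and $R\le\varepsilon n$, then whp:

a) $OPT-\upsilon(DW)>\gamma G$;

b) for every $\ell\ge1$, every $\ell$-job tree whose leaves all have bound at least $OPT-\gamma G$ has at least $2^{\gamma R/\ell}$ leaves;

c) best-bound branch-and-bound on **(Ps)**, branching on any fractional variable of an optimal vertex, needs only $2^{O(R)}$ nodes.

Thus with variable branching the smallest tree proving optimality has $2^{\Theta(R)}$ nodes, with or without the knapsack hulls.

**Proof:** Take $\zeta$ and $\xi$ from Proposition 10, and apply Theorem 9 with $\eta=\zeta/4$. Put $\gamma=\min\{\xi,\zeta/8\}$. Every point supplied by Proposition 10 then has cost below $OPT-\gamma G$. Taking $F=\emptyset$ proves a).

For b), we descend the tree while *pinning* some jobs $j$ to agents in $A_j$. Initially no job is pinned. Let $\mathcal X$ be the set of assignments that respect the current pins and give every job $j$ to an agent in $A_j$. We maintain the property that all of $\mathcal X$ satisfies the inequalities of the current node.

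If all of $\mathcal X$ lies on one side of the node's disjunction, pass to that child and pin nothing. Otherwise *fork* to both children. For each child, choose a member of $\mathcal X$ on its side, and pin the jobs of the disjunction as that member assigns them. This preserves the property and adds at most $\ell$ pins.

Suppose a leaf is reached with at most $\xi R$ pins. Proposition 10 gives a point of $DW\cap\operatorname{conv}\mathcal X$ of cost below $OPT-\gamma G$, which contradicts the bound at that leaf. Hence every path of the descent forks more than $\xi R/\ell$ times. The tree therefore has at least $2^{\xi R/\ell}$ leaves.

For c), argue as in Theorem 7. Branched nodes have vertices of $LP(s)$ with distinct supports, each of size at most $n+m$. By (10) and Theorem 9, they satisfy $r(x)\le2G$. By Proposition 6 and Markov's inequality, whp their number is at most

$$(mn+1)^m\,n\exp\big(2m\sqrt{2nG}\big)=2^{O(R)}.\qquad\square$$

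## 6. Concluding Remarks and Future Research Possibilities

On the instances of Section 5, the disaggregated formulation has two advantages over branch-and-price with variable branching. Its $y$ variables supply disjunctions that reduce the tree from $2^{\Theta(R)}$ nodes to polynomially many. Its uncapacitated inequalities coordinate the agents' cardinalities and, when $R=o(n)$, close asymptotically all of the root gap. The single-agent inequalities achieve neither.

The results have limits. The number of agents is fixed, and the exponent in Theorem 7 depends on $m$ and $\beta$ and has not been optimized. Theorem 11 does not cover multi-agent cuts, and it says nothing useful about disjunctions that involve all jobs. In particular, it does not apply to a branch-and-price method that itself branches on cardinalities, and our results suggest trying that combination.

Three questions remain. The first is the behavior of branch-and-price for $\log n\ll R=O(\sqrt n)$, where random fluctuations in the workloads are at least comparable with the setup time. The second is how much of the gap in Theorem 9 is closed by the 2-Agent Cardinality Matching inequalities alone. The third is whether a similar separation holds when $m$ grows with $n$.

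## References

Avella, P., Boccia, M. and Vasilyev, I. "A Computational Study of Exact Knapsack Separation for the Generalized Assignment Problem," *Computational Optimization and Applications* (45) 2010, pp. 543–555.

Borst, S., Dadush, D., Huiberts, S. and Tiwari, S. "On the Integrality Gap of Binary Integer Programs with Gaussian Data," *Mathematical Programming* (197) 2023, pp. 1221–1263.

Borst, S., Dadush, D. and Mikulincer, D. "Integrality Gaps for Random Integer Programs via Discrepancy," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2023.

Chvátal, V. "Hard Knapsack Problems," *Operations Research* (28) 1980, pp. 1402–1411.

Dey, S. S., Dubey, Y. and Molinaro, M. "Branch-and-Bound Solves Random Binary IPs in Poly(n)-Time," *Mathematical Programming* (200) 2023, pp. 569–587.

Dyer, M. and Frieze, A. "Probabilistic Analysis of the Generalised Assignment Problem," *Mathematical Programming* (55) 1992, pp. 169–181.

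Hunsaker, B. and Tovey, C. A. "Simple Lifted Cover Inequalities and Hard Knapsack Problems," *Discrete Optimization* (2) 2005, pp. 219–228.

Jeroslow, R. G. "Trivial Integer Programs Unsolvable by Branch-and-Bound," *Mathematical Programming* (6) 1974, pp. 105–109.

Krishnamoorthy, B. and Pataki, G. "Column Basis Reduction and Decomposable Knapsack Problems," *Discrete Optimization* (6) 2009, pp. 242–270.

Lueker, G. S. "On the Average Difference Between the Solutions to Linear and Integer Knapsack Problems," in *Applied Probability – Computer Science: The Interface*, Vol. 1, Birkhäuser, 1982.

Lueker, G. S. "Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems," *Random Structures and Algorithms* (12) 1998, pp. 51–62.

Martello, S. and Toth, P. "Upper Bounds and Algorithms for Hard 0-1 Knapsack Problems," *Operations Research* (45) 1997, pp. 768–778.

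Murthy, I. "A Cardinality Induced Extended Formulation of the Single-Source Un-capacitated Facility Location Problem and its Polyhedra," Working Paper 659, Indian Institute of Management Bangalore, 2022.

Murthy, I. and Ransbotham, S. "A Cardinality Induced Disaggregated Formulation of the Generalized Assignment Problem and Its Facets," Working Paper 560, Indian Institute of Management Bangalore, 2017.

Murthy, I. and Ransbotham, S. "A New Extended Formulation of the Generalized Assignment Problem and Some Associated Valid Inequalities," *Discrete Applied Mathematics*, 2019.

Savelsbergh, M. "A Branch-and-Price Algorithm for the Generalized Assignment Problem," *Operations Research* (45) 1997, pp. 831–841.

Shmoys, D. B. and Tardos, É. "An Approximation Algorithm for the Generalized Assignment Problem," *Mathematical Programming* (62) 1993, pp. 461–474.
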